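\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,geometry,natbib}
\usepackage[T1]{fontenc}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{theo}{Theorem}
\renewcommand{\thetheo}{\Alph{theo}}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\begin{document}

\title{A short self-contained proof of the strong approximation\\
for the $p$-fold integrated empirical process}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
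This note gives a simpler proof of the exponential inequality of Alvarez-Andrade, Bouzebda
and Lachal for the distance between the $p$-fold integrated empirical process and a weighted
Brownian bridge. One deterministic inequality, obtained by linearizing on the Gaussian side,
reduces the problem to $p=0$. It requires neither a closed form for the integrated process nor
the Dvoretzky--Kiefer--Wolfowitz inequality. The case $p=0$ is the local
Koml\'os--Major--Tusn\'ady inequality, which the original proof quotes. We prove it in full,
Tusn\'ady's lemma included, by calculus and Markov's inequality. The final bound is stronger than
the original one: it consists of a single exponential, has explicit constants, and holds for
all $p$ at once.
\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

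Let $U_1,U_2,\ldots$ be independent random variables [r.v.'s], uniform on $(0,1)$. Given a
continuous distribution function [d.f.] $F$ with quantile function
$Q(u):=\inf\{t:F(t)\geq u\}$, the r.v.'s $X_i:=Q(U_i)$ form a sample from $F$. Write $\FF_n$
and $\UU_n$ for the empirical d.f.'s of $X_1,\ldots,X_n$ and of $U_1,\ldots,U_n$, and put
$$
\beta_n(u):=\sqrt n\,(\UU_n(u)-u)\quad\text{for}\quad u\in[0,1].
$$
The objects below are those of \cite{ABL}.

\begin{definition}
Starting from $F^{(0)}:=F$ and $\FF_n^{(0)}:=\FF_n$, set, for integers $p\geq1$ and $t\in\RR$,
$$
F^{(p)}(t):=\int_{(-\infty,t]}F^{(p-1)}\,dF,\qquad
\FF_n^{(p)}(t):=\int_{(-\infty,t]}\FF_n^{(p-1)}\,d\FF_n .
$$
The $p$-fold integrated empirical process is
$\alpha_n^{(p)}:=\sqrt n\,\big(\FF_n^{(p)}-F^{(p)}\big)$. For the uniform sample,
$\FF_n^{(p)}$ and $\alpha_n^{(p)}$ are denoted by $\UU_n^{(p)}$ and $\beta_n^{(p)}$, so that
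$$
\beta_n^{(p)}(u)=\sqrt n\left(\UU_n^{(p)}(u)-\frac{u^{p+1}}{(p+1)!}\right)
\quad\text{for}\quad u\in[0,1].
$$
\end{definition}

The next inequality is all that we need to know about $\beta_n^{(p)}$.

\begin{proposition}\label{prop}
Suppose that $U_1,\ldots,U_n$ are distinct, as they are almost surely. Then, for every
$p\geq1$, every $u\in[0,1]$ and every real number $b$,
\begin{equation}\label{path}
\sqrt n\,\Big|\beta_n^{(p)}(u)-\frac{u^p}{p!}\,b\Big|
\leq\sqrt n\,|\beta_n(u)-b|+\frac{b^2}{2}+2 .
\end{equation}
\end{proposition}

For $p=1$, these processes were used in goodness-of-fit testing by \cite{HN}, and their strong
approximation was studied by \cite{ABL15}. General $p$ is the subject of \cite{ABL}, whose main
result (Theorem~2.2 there, with its special case Theorem~2.3) is recalled in (\ref{original})
below. Their proof identifies $\FF_n^{(p)}$ with a binomial coefficient by a counting argument,
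expands $\beta_n^{(p)}$ in powers of $\beta_n$, and bounds each nonlinear term by the
inequality of \cite{DKW}. For the linear term it quotes the refinement by \cite{MvZ} of the
theorem of \cite{KMT}. Most of the difficulty lies in that quotation.

The Koml\'os--Major--Tusn\'ady [KMT] theorem has itself been reproved several times. The usual
route combines Tusn\'ady's coupling of the binomial and normal laws with a dyadic construction;
see \cite{BM} and \citet[Chapter~10]{Pollard}, and \cite{CLB} for localized inequalities.
Other proofs of Tusn\'ady-type lemmas, based on fine estimates of binomial probabilities, are
due to \cite{Massart}, \cite{CP} and \cite{Krishnapur}. An approach by Stein's method, for the
simple random walk, is due to \cite{Chatterjee}.

Our aim is to shorten both the reduction to $p=0$ and the case $p=0$. For the reduction, the
point of (\ref{path}) is that the quadratic remainder involves $b$, which will be the value of
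a Brownian bridge, and not $\beta_n$. No tail bound for the empirical process is then needed.
If the local KMT inequality is granted, as it is in \cite{ABL}, the whole proof consists of
Subsections~\ref{sprop} and~\ref{smain}.

For $p=0$ we build on two earlier arguments. The first is the sign-change proof by \cite{ZS} of
the binomial inequalities of \cite{AD}; see also \cite{Harremoes}. We write the relative entropy
as a Taylor integral. This one formula shows, without differentiation, the monotonicity on
which their proof rests, and it also yields Tusn\'ady's lemma with its classical constants. The
second is the dyadic construction of \cite{KMT}, analysed as in \cite{Pollard} by following the
square roots of the counts along a branch. Here we keep the values of the tent functions as
weights inside the exponential moment. The local inequality then needs no separate argument,
no truncation occurs, and the constant in front of the logarithm is $12$, as in the global
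inequality of \cite{BM}.

Section~\ref{statements} states the results. All proofs are gathered in Section~\ref{proofs}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Strong approximation}\label{statements}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

\subsection{Some processes}\label{sproc}

A Brownian bridge $\BB$ is a continuous centered Gaussian process on $[0,1]$ with covariance
$u\wedge v-uv$. We put $\|\BB\|:=\sup_u|\BB(u)|$ and
$$
\BB^{(p)}(u):=\frac{u^p}{p!}\,\BB(u)\quad\text{for}\quad u\in[0,1].
$$
Two textbook facts will be used. The first comes from the reflection principle:
\begin{equation}\label{refl}
\PP\{\|\BB\|^2\geq y\}\leq2e^{-2y}\quad\text{for}\quad y\geq0 .
\end{equation}
The second is L\'evy's midpoint construction. Call $K=(a,b]=(k2^{-j},(k+1)2^{-j}]$, where
$0\leq k<2^j$, a \emph{cell of level $j$}. Then the r.v.'s
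\begin{equation}\label{levy}
Z_K:=2^{j/2}\Big(2\,\BB\big(\tfrac{a+b}{2}\big)-\BB(a)-\BB(b)\Big)
\end{equation}
are independent and standard normal. Moreover, on a cell of level $j$, the difference between
$\BB$ and its chord is $2^{-j/2}$ times a Brownian bridge (after an affine change of time), and
is independent of the values of $\BB$ at the multiples of $2^{-j}$.

\subsection{Brownian approximation}

From now on, $d$ and $n$ are integers with $1\leq d\leq n$, and $I$ stands for either of the
intervals $[0,d/n]$ and $[1-d/n,1]$. Apart from the numerical values, the following statement is
that of \cite{MvZ}. It is proved in Subsection~\ref{sA}.

\begin{theo}\label{thA}
The sequence $(U_i)$ and Brownian bridges $\BB_1,\BB_2,\ldots$ can be constructed on one
probability space so that, for all $d,n,I$ and all $x\geq0$,
\begin{equation}\label{kmt}
\PP\bigg\{\sup_{u\in I}|\beta_n(u)-\BB_n(u)|\geq\frac{c_1\log d+x}{\sqrt n}\bigg\}
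\leq c_2\,e^{-c_3x},
\end{equation}
with $c_1=12$, $c_2=280$ and $c_3=1/7$.
\end{theo}

Here is the main result.

\begin{theorem}\label{main}
Consider any construction satisfying (\ref{kmt}) with constants $c_1,c_3>0$ and $c_2\geq1$.
Then, for all $d,n,I$ and all $x\geq0$,
\begin{equation}\label{mainineq}
\PP\bigg\{\sup_{p\geq1}\,\sup_{u\in I}\big|\beta_n^{(p)}(u)-\BB_n^{(p)}(u)\big|
\geq\frac{c_1\log d+x}{\sqrt n}\bigg\}\leq c_2\,e^{2c_3}e^{-7c_3x/8}+2e^{-x/2}.
\end{equation}
In particular, on the space of Theorem~\ref{thA}, this holds with $c_1=12$ and with
$400\,e^{-x/8}$ on the right.
\end{theorem}

\begin{remark}\rm
Theorem~2.2 of \cite{ABL} asserts that, for fixed $p$ and large $x$, there are positive constants
$B_p,C_p$, depending only on $p$, such that
\begin{equation}\label{original}
\PP\bigg\{\sup_{u\in I}\big|\beta_n^{(p)}(u)-\BB_n^{(p)}(u)\big|
\geq\frac{c_1\log d+x}{\sqrt n}\bigg\}
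\leq B_p\sum_{k=2}^{p+1}\exp\!\big(-C_p\,x^{2/k}n^{1-2/k}\big),
\end{equation}
where $c_1$ is the constant of the KMT inequality. The term $k=2$ equals $B_pe^{-C_px}$. Hence
(\ref{mainineq}) implies (\ref{original}) for every admissible value of $c_1$, with
$B_p=c_2e^{2c_3}+2$ and $C_p=\min(7c_3/8,1/2)$.
\end{remark}

The case $d=n$ contains Theorem~2.3 and Corollary~2.5 of the same paper.

\begin{corollary}\label{cor}
In the setting of Theorem~\ref{main}, put
$$
M_n:=\sup_{p\geq1}\,\sup_{t\in\RR}\big|\alpha_n^{(p)}(t)-\BB_n^{(p)}(F(t))\big|.
$$
For all $n\geq1$ and $x\geq0$, the probability that $\sqrt n\,M_n\geq c_1\log n+x$ is at most
the right-hand side of (\ref{mainineq}). Consequently, $M_n=\mathcal O(\log n/\sqrt n)$ almost
surely.
\end{corollary}

Theorem~\ref{thA} will be derived from Tusn\'ady's lemma, which we prove in
Subsection~\ref{stus}. Let $\Phi$ be the standard normal d.f. For an integer $m\geq0$ and a
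binomial$(m,1/2)$ r.v. $Y$, define the nondecreasing function
$$
\sigma_m(z):=2\min\{k:\PP\{Y\leq k\}\geq\Phi(z)\}-m\quad\text{for}\quad z\in\RR .
$$
If $Z$ is standard normal, then $\sigma_m(Z)$ has the law of $2Y-m$.

\begin{lemma}[Tusn\'ady]\label{tus}
For every $m\geq0$, almost surely,
$$
|\sigma_m(Z)|\leq\sqrt m\,|Z|+2\quad\text{and}\quad
|\sigma_m(Z)-\sqrt m\,Z|\leq2+\frac{Z^2}{4}.
$$
\end{lemma}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Mathematical developments}\label{proofs}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%

The first three subsections reduce everything to $p=0$. The last two treat that case and are
independent of the others.

\subsection{Proof of Proposition~\ref{prop}}\label{sprop}

Put $g_p(y):=y^{p+1}/(p+1)!$ on $[0,1]$ and
$\delta_p:=\sup_u\big|\UU_n^{(p)}(u)-g_p(\UU_n(u))\big|$, so that $\delta_0=0$. Let
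$\UU_n(u)=k/n$. Since $\UU_n$ equals $i/n$ at the $i$th smallest observation, $\UU_n^{(p)}(u)$
is within $\delta_{p-1}$ of $\frac1n\sum_{i=1}^kg_{p-1}(i/n)$. Since $g_{p-1}$ increases from
$0$ to $1/p!$, this Riemann sum is within $1/(n\,p!)$ of $\int_0^{k/n}g_{p-1}=g_p(k/n)$. By
induction,
$$
n\delta_p\leq\frac1{1!}+\dots+\frac1{p!}<2 .
$$

Now fix $p\geq1$, and continue $g_p$ along its tangents at $0$ and $1$ to a function $g$ on $\RR$.
Both $g$ and $g'$ are $1$-Lipschitz. With $h:=b/\sqrt n$, the left-hand side of (\ref{path}) is
\begin{align*}
n\big|\UU_n^{(p)}(u)-g(u)-g'(u)h\big|
&\leq n\delta_p+n\big|g(\UU_n(u))-g(u+h)\big|+n\big|g(u+h)-g(u)-g'(u)h\big|\\
&\leq2+n|\UU_n(u)-u-h|+nh^2/2 ,
\end{align*}
and the last line is the right-hand side of (\ref{path}).\hfill$\Box$

\subsection{Proof of Theorem~\ref{main}}\label{smain}

Take $b=\BB_n(u)$ in (\ref{path}). On the event in (\ref{mainineq}), almost surely,
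$$
\sqrt n\,\sup_{u\in I}|\beta_n(u)-\BB_n(u)|\geq c_1\log d+\frac{7x}{8}-2
\qquad\text{or}\qquad\frac{\|\BB_n\|^2}{2}\geq\frac x8 .
$$
Apply (\ref{kmt}) to the first event and (\ref{refl}) to the second. Note that (\ref{kmt}) holds
trivially for negative $x$, because $c_2\geq1$. This gives (\ref{mainineq}). The last assertion
follows from $280\,e^{2/7}+2<400$.\hfill$\Box$

\subsection{Proof of Corollary~\ref{cor}}

For $v\in(0,1)$ we have $F(Q(v))=v$, and $Q(v)\leq t$ if and only if $v\leq F(t)$. The measures
$dF$ and $d\FF_n$ are the images of $dv$ and $d\UU_n$ under $Q$. Induction on $p$ therefore gives
$F^{(p)}=g_p\circ F$ and $\FF_n^{(p)}=\UU_n^{(p)}\circ F$, whence
$\alpha_n^{(p)}=\beta_n^{(p)}\circ F$. Now use (\ref{mainineq}) with $d=n$. For the almost sure
bound, take $x$ to be a large multiple of $\log n$ and apply the Borel--Cantelli
lemma.\hfill$\Box$

\subsection{Proof of Lemma~\ref{tus}}\label{stus}

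We may assume $m\geq1$. For $a\in[0,1]$ and $\theta\in(0,1)$, let
$$
H(a,\theta):=a\log\frac a\theta+(1-a)\log\frac{1-a}{1-\theta}.
$$
Both $H$ and $\partial_aH$ vanish at $a=\theta$, and $\partial_a^2H=1/(a(1-a))$. By Taylor's
formula,
\begin{equation}\label{taylor}
2H=(a-\theta)^2R,\quad\text{where}\quad
R:=\int_0^1\frac{2(1-v)}{y_v(1-y_v)}\,dv,\quad y_v:=(1-v)\theta+va .
\end{equation}
Let $\zeta(a,\theta):=(a-\theta)\sqrt{mR}$ be the signed square root of $2mH$. For
$0\leq k\leq m$ put $z_k:=\zeta(k/m,1/2)$, and note that $z_{m-k}=-z_k$.

\step{Step 1: $\sigma_m(z_k)=2k-m$.}
This is the inequality of \cite{AD} and \cite{ZS}. It suffices to prove
\begin{equation}\label{zs}
\PP\{Y<k\}<\Phi(z_k),
\end{equation}
since replacing $k$ by $m-k$ then gives $\Phi(z_k)<\PP\{Y\leq k\}$. The case $k=0$ is trivial,
and for $k=m$ we have $1-\Phi(z_m)<e^{-z_m^2/2}=2^{-m}$. For $0<k<m$, fix $a=k/m$ and consider
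$$
f(\theta):=\Phi(\zeta(a,\theta))-\sum_{i<k}\binom mi\theta^i(1-\theta)^{m-i}.
$$
This function tends to $0$ at both ends of $(0,1)$. The derivative of the sum is
$-k\binom mk\theta^{k-1}(1-\theta)^{m-k}$. Next, $\Phi'(\zeta)=e^{-mH}/\sqrt{2\pi}$ is a
constant multiple of $\theta^k(1-\theta)^{m-k}$. Differentiating $\zeta^2=2mH$ gives
$\partial_\theta\zeta=-\sqrt m/\big(\theta(1-\theta)\sqrt R\big)$, at $\theta=a$ by continuity.
Hence, for some $A,A'>0$ not depending on $\theta$,
$$
f'(\theta)=\theta^{k-1}(1-\theta)^{m-k}\left[A-\frac{A'}{(1-\theta)\sqrt R}\right].
$$
By (\ref{taylor}), $(1-\theta)^2R$ is strictly decreasing in $\theta$, because for $0<v<1$ so are
$$
\frac{1-\theta}{y_v}\qquad\text{and}\qquad
\frac{1-\theta}{1-y_v}=\Big(1-v+v\,\frac{1-a}{1-\theta}\Big)^{-1}.
$$
The bracket is thus strictly decreasing. As $f(0+)=f(1-)=0$, the function $f$ first increases and
then decreases, strictly. Therefore $f(1/2)>0$, which is (\ref{zs}).

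\step{Step 2: the position of $z_k$.}
Suppose $s:=2k-m\geq0$ and put $t:=s/m\in[0,1]$. For $a=k/m$ and $\theta=1/2$ we have
$y_v(1-y_v)=(1-v^2t^2)/4$. So $\sqrt m\,z_k=s\rho$, where $\rho:=\sqrt R/2$ satisfies
$$
0\leq\rho^2-1=t^2\int_0^1\frac{2(1-v)v^2}{1-v^2t^2}\,dv
\leq t^2\int_0^1\frac{2v^2}{1+v}\,dv\leq t^2\int_0^1v\,dv\leq\frac t2 .
$$
Thus $1\leq\rho\leq1+t/4$, which gives
\begin{equation}\label{zk}
s\leq\sqrt m\,z_k\leq s+\frac{s^2}{4m}.
\end{equation}

\step{Step 3: conclusion.}
We have $\sigma_m(-z)=-\sigma_m(z)$ outside a finite set, so we may take $z>0$. Then
$\sigma_m(z)=2k-m=:s$ is nonnegative, and both claims follow from
$$
s-2\leq\sqrt m\,z\leq s+2+z^2/4 .
$$
The left inequality is clear if $s<2$. Otherwise $z>z_{k-1}$ by Step~1, and (\ref{zk}) applies to
$k-1$. The right inequality is clear if $\sqrt m\,z\leq s+2$. It is also clear if $k=m$, since
$\sqrt m\,z\leq m+z^2/4$. In the remaining case, $z<z_{k+1}$ by Step~1, and (\ref{zk}) gives
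$$
\sqrt m\,z\leq s+2+\frac{(s+2)^2}{4m}\leq s+2+\frac{z^2}{4}.
$$
This proves the lemma.\hfill$\Box$

\subsection{Proof of Theorem~\ref{thA}}\label{sA}

\noindent\emph{Step 1: the construction.}
Fix $n$, and let $J$ be the integer with $n\leq2^J<2n$. The \emph{grid} is the set of multiples of
$2^{-J}$ in $[0,1]$. Take a Brownian bridge $\BB$, with the r.v.'s $Z_K$ of (\ref{levy}). Give the
cell $(0,1]$ the count $n$. Recursively, if a cell $K$ of level less than $J$ has count $N_K$, give
its left and right halves the counts
$$
\frac{N_K+S_K}{2}\quad\text{and}\quad\frac{N_K-S_K}{2},\qquad\text{where}\quad
S_K:=\sigma_{N_K}(Z_K).
$$
Finally, place $N_K$ independent uniform points in each cell $K$ of level $J$, and label the $n$
points in random order. Given the counts up to some level, the cells of that level split
independently according to binomial$(N_K,1/2)$ laws, exactly as for a uniform sample. The points
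are therefore distributed as $U_1,\ldots,U_n$.

This defines a joint law of $(U_1,\ldots,U_n,\BB)$ for each $n$. To realize all these laws on one
space, start from the sequence $(U_i)$ and draw each $\BB_n$ from the conditional law of $\BB$ given
$U_1,\ldots,U_n$. It remains to estimate
$$
\Delta(u):=\sqrt n\,(\beta_n(u)-\BB(u))=n\UU_n(u)-nu-\sqrt n\,\BB(u).
$$

Let $\bar\Delta$ be the piecewise linear function that agrees with $\Delta$ on the grid. Fix
$u\in(0,1]$, and write $N_j,S_j,Z_j$ for the variables attached to the cell of level $j$
containing $u$. For $j<J$, the height of $\Delta$ above its chord at the midpoint of that cell is
$$
\varepsilon_j:=\tfrac12\big(S_j-\sqrt{n2^{-j}}\,Z_j\big).
$$
Since $\Delta(0)=\Delta(1)=0$, refining the interpolation one level at a time gives
\begin{equation}\label{tent}
\bar\Delta(u)=\sum_{j=0}^{J-1}w_j\,\varepsilon_j,\qquad\text{where}\quad
w_j:=2\,\mathrm{dist}(2^ju,\mathbb Z)\in[0,1].
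\end{equation}
Put $W(u):=w_0+\dots+w_{J-1}$.

\step{Step 2: an exponential moment at one point.}
We claim that
\begin{equation}\label{mgf}
\EE\exp\!\big(\tfrac2{11}|\bar\Delta(u)|\big)\leq2^{3W(u)/2}.
\end{equation}
Let $D_j:=\big|\sqrt{N_j}-\sqrt{n2^{-j}}\big|$, $q:=1/\sqrt2$ and
$\kappa:=\sum_{i\geq1}q^i=1+\sqrt2$. If $N_j\geq2$, the first inequality of Lemma~\ref{tus} gives
$$
\Big|\sqrt{N_{j+1}}-\sqrt{N_j/2}\Big|\leq\frac{|S_j|/2}{\sqrt{N_j/2}}\leq q|Z_j|+1 .
$$
If $N_j\leq1$, the left-hand side is at most $1$. In all cases
$D_{j+1}\leq qD_j+q|Z_j|+1$. As $D_0=0$,
$$
D_j\leq1+\kappa+\sum_{i<j}q^{j-i}|Z_i| .
$$
The second inequality of Lemma~\ref{tus} gives $2|\varepsilon_j|\leq2+Z_j^2/4+D_j|Z_j|$. Insert the
bound on $D_j$, and use $|Z_j|\leq1+Z_j^2/4$ and $|Z_iZ_j|\leq(Z_i^2+Z_j^2)/2$. We obtain
$$
|\varepsilon_j|\leq\frac{3+\kappa}{2}+\frac{2+3\kappa}{8}\,Z_j^2
+\frac14\sum_{i<j}q^{j-i}Z_i^2 .
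$$
Here $(3+\kappa)/2<11/4$ and $(2+3\kappa)/8+\kappa/4<44/25$. So there are nonrandom numbers
$a_0,a_1,\ldots\geq0$, of sum at most $1$, such that
$$
\tfrac2{11}|\varepsilon_j|\leq\tfrac12+\tfrac8{25}\sum_{i\leq j}a_{j-i}Z_i^2
\quad\text{for all}\quad j<J .
$$
By (\ref{tent}),
$$
\tfrac2{11}|\bar\Delta(u)|\leq\tfrac12W(u)+\tfrac8{25}\sum_{i<J}t_iZ_i^2,
\qquad\text{where}\quad t_i:=\sum_{i\leq j<J}w_j\,a_{j-i}.
$$
The $t_i$ are nonrandom, lie in $[0,1]$, and have sum at most $W(u)$. The $Z_i$ are independent, and
Jensen's inequality gives
$$
\EE\,e^{8t_iZ_i^2/25}\leq\big(\EE\,e^{8Z_i^2/25}\big)^{t_i}=(5/3)^{t_i}.
$$
The expectation in (\ref{mgf}) is thus at most $(5\sqrt e/3)^{W(u)}$. Since $25e/9<8$, the claim
follows.

\step{Step 3: the maximum of $|\bar\Delta|$.}
Let $\ell$ be the least integer with $2^{\ell-J}\geq d/n$. Then $0\leq\ell\leq J$ and $2^\ell<4d$.
Put $r:=J-\ell$. The interval $I$ lies in $I^*:=[0,2^{-r}]$ or in $I^*:=[1-2^{-r},1]$, as the case
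may be, and $I^*$ is the closure of a union of $2^\ell$ cells of level $J$.

For $u\in I^*$ we have $w_j\leq2^{j+1-r}$, so the levels $j<r$ contribute at most $2$ to $W(u)$.
For the other levels, use $w_{j+1}=2\min(w_j,1-w_j)$, as in the classical bound on Takagi's
function. It gives $2w_j+w_{j+1}\leq2$, and summing over $r\leq j<J$ yields
$$
3\sum_{r\leq j<J}w_j\leq2\ell+w_r-w_J\leq2\ell+1 .
$$
Hence $3W(u)\leq2\ell+7$ on $I^*$. The maximum of $|\bar\Delta|$ on $I^*$ is attained on the grid,
and $\bar\Delta$ vanishes at $0$ and $1$. At most $2^\ell$ points are therefore involved. By
(\ref{mgf}) and Markov's inequality,
\begin{equation}\label{coarse}
\PP\Big\{\sup_{I^*}|\bar\Delta|\geq11\log d+\frac{6x}{7}\Big\}
\leq2^{\ell}\,2^{\ell+7/2}\,d^{-2}e^{-12x/77}\leq182\,e^{-x/7}.
\end{equation}

\step{Step 4: between grid points.}
On a cell $K$ of level $J$, the nondecreasing function $n\UU_n$ differs from its chord by at most
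$N_K$. Since $n2^{-J}\leq1$, Subsection~\ref{sproc} gives
$$
\sup_K|\Delta-\bar\Delta|\leq N_K+\|\BB^K\|,
$$
where $\BB^K$ is a Brownian bridge. It is independent of $N_K$, which is a function of the values of
$\BB$ on the grid. As $N_K$ is binomial$(n,2^{-J})$, we have $\EE\,e^{N_K}\leq e^{e-1}<6$. By
(\ref{refl}), $\EE\,e^{\|\BB^K\|^2}\leq3$. Since $y\leq y^2+1/4$, it follows that
$\EE\,e^{\|\BB^K\|}\leq3e^{1/4}<4$. Markov's inequality on each of the $2^\ell$ cells now yields
\begin{equation}\label{fine}
\PP\Big\{\sup_{I^*}|\Delta-\bar\Delta|\geq\log d+\frac x7\Big\}
\leq24\cdot2^\ell\,d^{-1}e^{-x/7}\leq96\,e^{-x/7}.
\end{equation}
Adding (\ref{coarse}) and (\ref{fine}) proves (\ref{kmt}).\hfill$\Box$

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\begin{thebibliography}{99}

\bibitem[Alfers and Dinges(1984)]{AD}
Alfers, D. and Dinges, H. (1984). A normal approximation for beta and gamma tail probabilities.
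\emph{Z. Wahrsch. Verw. Gebiete} \textbf{65}, 399--420.

\bibitem[Alvarez-Andrade et~al.(2015)]{ABL15}
Alvarez-Andrade, S., Bouzebda, S. and Lachal, A. (2015). Some asymptotic results for the
integrated empirical process with applications to statistical tests. arXiv:1505.07345.

\bibitem[Alvarez-Andrade et~al.(2016)]{ABL}
Alvarez-Andrade, S., Bouzebda, S. and Lachal, A. (2016). Strong approximations for the $p$-fold
integrated empirical process with applications to statistical tests. arXiv:1611.04513.

\bibitem[Bretagnolle and Massart(1989)]{BM}
Bretagnolle, J. and Massart, P. (1989). Hungarian constructions from the nonasymptotic viewpoint.
\emph{Ann. Probab.} \textbf{17}, 239--256.

\bibitem[Carter and Pollard(2004)]{CP}
Carter, A. and Pollard, D. (2004). Tusn\'ady's inequality revisited.
\emph{Ann. Statist.} \textbf{32}, 2731--2741.

\bibitem[Castelle and Laurent-Bonvalot(1998)]{CLB}
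Castelle, N. and Laurent-Bonvalot, F. (1998). Strong approximations of bivariate uniform empirical
processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{34}, 425--480.

\bibitem[Chatterjee(2012)]{Chatterjee}
Chatterjee, S. (2012). A new approach to strong embeddings.
\emph{Probab. Theory Related Fields} \textbf{152}, 231--264.

\bibitem[Dvoretzky et~al.(1956)]{DKW}
Dvoretzky, A., Kiefer, J. and Wolfowitz, J. (1956). Asymptotic minimax character of the sample
distribution function and of the classical multinomial estimator.
\emph{Ann. Math. Statist.} \textbf{27}, 642--669.

\bibitem[Harremo\"es(2016)]{Harremoes}
Harremo\"es, P. (2016). Bounds on tail probabilities in exponential families. arXiv:1601.05179.

\bibitem[Henze and Nikitin(2000)]{HN}
Henze, N. and Nikitin, Ya.~Yu. (2000). A new approach to goodness-of-fit testing based on the
integrated empirical process. \emph{J. Nonparametr. Statist.} \textbf{12}, 391--416.

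\bibitem[Koml\'os et~al.(1975)]{KMT}
Koml\'os, J., Major, P. and Tusn\'ady, G. (1975). An approximation of partial sums of independent
RV's and the sample DF.~I. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{32}, 111--131.

\bibitem[Krishnapur(2020)]{Krishnapur}
Krishnapur, M. (2020). One idea and two proofs of the KMT theorems. arXiv:2008.03287.

\bibitem[Mason and van Zwet(1987)]{MvZ}
Mason, D.~M. and van Zwet, W.~R. (1987). A refinement of the KMT inequality for the uniform
empirical process. \emph{Ann. Probab.} \textbf{15}, 871--884.

\bibitem[Massart(2002)]{Massart}
Massart, P. (2002). Tusnady's lemma, 24 years later.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} \textbf{38}, 991--1007.

\bibitem[Pollard(2002)]{Pollard}
Pollard, D. (2002). \emph{A User's Guide to Measure Theoretic Probability}.
Cambridge University Press.

\bibitem[Zubkov and Serov(2012)]{ZS}
Zubkov, A.~M. and Serov, A.~A. (2012). A full proof of universal inequalities for the distribution
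function of the binomial law. arXiv:1207.3838.

\end{thebibliography}

\end{document}
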